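# Functional Neural Networks of Optimal Polynomial Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of (Guss, 2015) states that an integral layer with a polynomial weight approximates a bounded linear operator on a given input. It gives no bound on the degree of the weight. We determine the smallest degree that suffices when such layers are composed, for every continuous operator, linear or not, on every compact set of inputs.

A network of degree $n$ sees only the moments of its input up to degree $n$, and returns a polynomial of degree $n$. This forces a certain error. We prove that deep networks of degree $n$ come arbitrarily close to that error for **every continuous activation that is not affine**, including polynomials and nowhere differentiable functions. For $L^p$ error, all layers can be indexed by the cube on which the inputs are defined. For uniform error, one more hidden coordinate suffices, and for monotone activations it is necessary. Constant biases suffice for every non-affine activation that is differentiable or locally Lipschitz.

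The proof shows that every such layer is somewhere a local diffeomorphism which bends a segment, and that one bent segment generates all continuous shears.

## Contents

1. Introduction
2. Functional Neural Networks of Fixed Degree
3. Biases, Rates and an Obstruction
4. Conclusion

## 1 Introduction

A functional neural network has a continuum of neurons in each layer, so its weighted sums are integrals. Polynomial weights make it a finite model, and their degree sets the cost of evaluating and training a layer. We first describe this model and the error that a given degree cannot avoid.

### 1.1 Polynomial Layers

Let $R=[0,1]^d$, and give $C(R)$ the supremum norm. Write $P_n(R)$ for the polynomials of degree at most $n$ in each variable, a space of dimension $(n+1)^d$. Let $\Pi_n$ be the $L^2$-orthogonal projection onto it. Fix a continuous activation $g:\mathbb R\to\mathbb R$.

**Definition 1.1.1.** *Let $R^{(0)}=R^{(L)}=R$, and let $R^{(l)}=[0,1]^D$ for $0<l<L$. A functional neural network of degree $n$ is the map $\mathcal F\xi=\mathrm{net}^{(L)}$ given by $\sigma^{(0)}=\xi$ and*

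$$\mathrm{net}^{(l+1)}(j)=\int_{R^{(l)}}\sigma^{(l)}(i)\,w^{(l)}(i,j)\,di+\beta^{(l)}(j),\qquad \sigma^{(l+1)}=g\circ\mathrm{net}^{(l+1)},\tag{1.1.1}$$

*where every $w^{(l)}$ and $\beta^{(l)}$ is a polynomial of degree at most $n$ in each variable. We write $\mathfrak F_{n,D}$ for the set of these networks, over all depths $L$.*

As in Theorem 2.2.3 of (Guss, 2015), the output is read before the last activation. The bias in that paper is a constant, a restriction we take up in Section 3.1.

### 1.2 The Resolution Error

Every network of degree $n$ has the form $\varphi\circ\Pi_n$ for a continuous map $\varphi:P_n(R)\to P_n(R)$. The following quantities are therefore lower bounds for its error.

**Definition 1.2.1.** *Let $E\subset C(R)$ be compact and $T:E\to C(R)$ continuous. The resolution error of $T$ is*

$$\rho_n(T)=\inf_\varphi\ \sup_{\xi\in E}\|T\xi-\varphi(\Pi_n\xi)\|_\infty,$$

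*where $\varphi$ ranges over all maps $P_n(R)\to P_n(R)$. For a Borel probability measure $\mu$ on $E$ and $1\le p<\infty$, put*

$$\rho_{n,p}(T)=\inf_{\varphi\ \mathrm{Borel}}\left(\int_E\|T\xi-\varphi(\Pi_n\xi)\|_\infty^p\,d\mu(\xi)\right)^{1/p}.$$

### 1.3 The Research Question

An application of the Weierstrass theorem uses more degree as the tolerance shrinks and as the nonlinear behaviour of $T$ becomes more complicated. This happens even when $\rho_n(T)=0$. We therefore ask: **can networks of degree $n$ reach the resolution error, and for which activations?**

An affine activation produces only affine operators. Theorem 2.4.1 shows that every other continuous activation succeeds.

## 2 Functional Neural Networks of Fixed Degree

Nonlinear operators were approximated by Chen and Chen (1995). For the present architecture, Guss (2016) and Guss and Salakhutdinov (2019) went beyond the linear theorem. The latter prove that two integral layers with bias functions and a continuous non-polynomial activation approximate every continuous operator on a compact set. They ask whether regularity of the operator yields regularity of the weights.

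Later universality theorems allow the number of channels to grow (Kovachki et al., 2023), in which case a very simple kernel suffices (Lanthaler, Li and Stuart, 2023). Liu and Shen (2026) bound the dimensions of an encoder and a decoder placed around a discrete network. These results do not bound the degree of the hidden weights in (1.1.1).

The closest theory is that of deep narrow discrete networks (Hanin and Sellke, 2017; Kidger and Lyons, 2020; Park et al., 2021; Hwang, 2023), which Yu et al. (2021) carried over to operators. Kidger and Lyons allow any non-affine continuous activation that is continuously differentiable at some point with nonzero derivative. Such constructions act on one neuron at a time. In (1.1.1), reading a single neuron means approximating a point mass, which requires unbounded degree. We need a different mechanism, and the one below uses no differentiability of $g$.

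### 2.1 The Core Idea

Fix a degree $m\ge1$ and put $V=P_m([0,1]^D)$, with its $L^2$ inner product and orthogonal projection $\Pi$. Note that $\dim V\ge2$. A hidden layer applies $\Pi$ and then an arbitrary affine map. The only nonlinear operation available is thus the continuous map

$$G:V\to V,\qquad G(f)=\Pi(g\circ f).\tag{2.1.1}$$

**Definition 2.1.1.** *Let $\mathcal S$ be the closure, under locally uniform convergence, of the finite compositions of $G$ and affine maps $V\to V$.*

The set $\mathcal S$ is closed under composition. If $n\le m$, $\Phi\in\mathcal S$, and $A:P_n(R)\to V$ and $B:V\to P_n(R)$ are affine, then

$$B\circ\Phi\circ A\circ\Pi_n\tag{2.1.2}$$

is a limit of networks in $\mathfrak F_{m,D}$, uniformly on bounded sets.

We will find a small segment that $G$ bends. After strong magnification across that segment, $G$ looks like a shear. Shears are then enough to build the required operators.

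### 2.2 Every Nonlinear Layer Bends a Segment

We first need a point at which $G$ loses no information. For a polynomial $u$ of one variable, define

$$\int_a^b u\,dg=[ug]_a^b-\int_a^b u'g\,dt.$$

**Lemma 2.2.1.** *If $g$ is continuous and not constant, there are $a<b$ such that the form $B_{a,b}(q,r)=\int_a^b qr\,dg$ is nondegenerate on the univariate polynomials of degree at most $m$.*

*Proof.* Write $B_b=B_{0,b}$ for $b\in\mathbb R$. Let $Z$ be the set of points where $g$ is not locally constant. It is closed, nonempty and has no isolated points. The map $b\mapsto B_b$ is continuous, and is constant on the closure of each component of $\mathbb R\setminus Z$. Hence its largest rank is attained on a nonempty subset $Z_0$ of $Z$. This subset is relatively open, so it has no isolated points.

Fix $b\in Z_0$ and $q\in\ker B_b$. Let $\eta(c)$ be the maximum of $|g-g(b)|$ between $b$ and $c$. Integration by parts gives, as $c\to b$,

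$$\int_b^c u\,dg=u(b)\big(g(c)-g(b)\big)+O\big(|c-b|\,\eta(c)\big),\tag{2.2.1}$$

uniformly for $u$ in bounded sets of polynomials of degree at most $2m$.

For $c$ near $b$, the rank of $B_c$ is constant, so its nonzero singular values are bounded below. The orthogonal projection $q_c$ of $q$ onto $\ker B_c$ therefore satisfies

$$\|q_c-q\|\le C\|B_c(q,\cdot)\|=C\|B_{b,c}(q,\cdot)\|.\tag{2.2.2}$$

In particular, $q_c\to q$. Moreover,

$$\int_b^c q_cq\,dg=B_c(q_c,q)-B_b(q_c,q)=0.$$

Since $b\in Z$, we may let $c\to b$ through points where $|g(c)-g(b)|=\eta(c)>0$. Dividing by $g(c)-g(b)$ and using (2.2.1) gives $q(b)^2=0$. With this information, (2.2.1) and (2.2.2) yield, for unrestricted $c\to b$,

$$\|q_c-q\|=o(|c-b|).$$

Suppose inductively that $q^{(k)}(b)=0$ for all $b\in Z_0$ and all $q\in\ker B_b$. Letting $c\to b$ within $Z_0\setminus\{b\}$, we obtain

$$0=q_c^{(k)}(c)=q^{(k+1)}(b)(c-b)+o(|c-b|).$$

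So the assertion holds for $k+1$. All derivatives of $q$ vanish at $b$, and $q=0$. Thus $B_b$ is nondegenerate. In particular $b\ne0$, and the interval between $0$ and $b$ has the required property. □

We use the local form of the fundamental theorem of projective geometry; see (Shiffman, 1995).

**Theorem 2.2.2.** *Let $M\ge2$. A continuous injection from an open ball of $\mathbb R^M$ into $\mathbb R^M$ that maps every segment into a line is the restriction of a projective transformation.*

**Lemma 2.2.3.** *If $g$ is continuous and not affine, there is an open ball in $V$ on which $G$ is a $C^1$ diffeomorphism onto its image, and which contains a segment whose image lies in no line.*

*Proof.* Let $U\subset V$ be the open set of polynomials $f$ with $\partial_1f>0$ on $[0,1]^D$. If $g$ is smooth, the derivative $H_f$ of $G$ satisfies $\langle H_fq,r\rangle=\int g'(f)qr$. For $f\in U$, integration by parts turns this into

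$$\langle H_fq,r\rangle=\int_{[0,1]^{D-1}}\left[\frac{g(f)\,qr}{\partial_1f}\right]_{t_1=0}^{t_1=1}-\int_{[0,1]^D}g(f)\,\partial_1\!\left(\frac{qr}{\partial_1f}\right).\tag{2.2.3}$$

Now approximate a continuous $g$ locally uniformly by smooth functions. Both $G$ and the right side of (2.2.3) converge locally uniformly on $U$. Hence $G$ is $C^1$ on $U$, and its derivative is the symmetric operator given by (2.2.3).

For $a<b$, let $f_{a,b}=a+(b-a)t_1$. After a change of variable, the form (2.2.3) at $f_{a,b}$ is the tensor product of $(b-a)^{-1}B_{a,b}$ with the inner product in the other variables. By Lemma 2.2.1, the open set

$$\Omega=\{(a,b):a<b,\ H_{f_{a,b}}\text{ is invertible}\}$$

is nonempty.

Suppose the conclusion fails. Take $(a,b)\in\Omega$ and $f=f_{a,b}$. By the inverse function theorem and Theorem 2.2.2, there is $\ell\in V$ such that, for small $x$,

$$G(f+x)=G(f)+\frac{H_fx}{1+\langle\ell,x\rangle}.$$

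The derivative of this map is symmetric only if $H_fx$ and $\ell$ are linearly dependent. Since $H_f$ is invertible and $\dim V\ge2$, we must have $\ell=0$.

Thus $H_{f_{a,b}}$ is constant on each component of $\Omega$. By continuity, such a component is also closed in the half-plane $a<b$, so it is the whole half-plane. But

$$\langle H_{f_{a,b}}1,1\rangle=\frac{g(b)-g(a)}{b-a}.$$

This quotient is therefore constant, and $g$ is affine, a contradiction. □

### 2.3 From One Bent Segment to All Shears

Identify $V$ with $\mathbb R\times\mathbb R^{M-1}$, where $M=\dim V$, and write

$$S_\varphi(s,y)=(s,y+\varphi(s)).$$

The generating power of shears is familiar in other settings. Derksen showed that affine maps and one quadratic shear generate the tame polynomial automorphisms in dimension at least three (see van den Essen, 2000). Andersén (1990) proved a density theorem for holomorphic shears. Here we must first produce a shear from a map that is only $C^1$, so there is no second-order Taylor term to use.

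**Definition 2.3.1.** *Let $I$ be an open interval and $\gamma\in C^1(I;\mathbb R^{M-1})$. A blow-up of $\gamma$ is a locally uniform limit on $\mathbb R$ of functions*

$$\varphi_k(s)=\frac{\gamma(t_k+r_ks)-\lambda_k(s)}{\delta_k},\tag{2.3.1}$$

*where $t_k$ converges in $I$, $r_k\to0$, $0<\delta_k\le Cr_k$ for some constant $C$, and each $\lambda_k$ is affine.*

The next proof uses the standard device of choosing a point and a scale that nearly maximize a weighted quantity.

**Lemma 2.3.2.** *If $\gamma$ is not affine, it has a blow-up that is not affine.*

*Proof.* Put $\Delta(t,r)=\gamma(t+r)-2\gamma(t)+\gamma(t-r)$. Choose $[t_*-h,t_*+h]\subset I$ with $c=|\Delta(t_*,h)|>0$, and let $h_k=h/k$. The identity

$$\Delta(t_*,h)=\sum_{|j|<k}(k-|j|)\,\Delta(t_*+jh_k,h_k)$$

gives a point $\tau_k\in[t_*-h,t_*+h]$ with $|\Delta(\tau_k,h_k)|\ge c/k^2$.

Let $J\subset I$ be a compact interval containing $[t_*-h,t_*+h]$ in its interior. For large $k$, define

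$$W_k(t,r)=\frac{|\Delta(t,r)|}{r}\,e^{-|t-\tau_k|/h_k},\qquad t\in J,\quad 0<r\le h_k.$$

The first factor is bounded independently of $k$, because $\gamma$ is $C^1$. Choose $(t_k,r_k)$ at which $W_k$ is at least half its supremum. Then $W_k(t_k,r_k)\ge c/(2hk)$, which forces $|t_k-\tau_k|=O(k^{-1}\log k)$. Along a subsequence, $t_k$ therefore converges to an interior point of $J$.

Set $\delta_k=|\Delta(t_k,r_k)|$, and choose $\lambda_k$ so that $\varphi_k(0)=\varphi_k(1)=0$. Fix a positive integer $K$. For large $k$, comparison of $W_k(t_k+r_ks,r_ku)$ with $W_k(t_k,r_k)$ gives

$$|\varphi_k(s+u)-2\varphi_k(s)+\varphi_k(s-u)|\le2e^Ku\qquad(|s|\le K,\ 0<u\le1).$$

Taking $u=1$ bounds the values of $\varphi_k$ at the integers of $[-K,K]$. Taking $u=2^{-j}$ shows that its piecewise linear interpolants with meshes $2^{1-j}$ and $2^{-j}$ differ there by at most $e^K2^{-j}$. Hence the sequence is totally bounded in the supremum norm on $[-K,K]$.

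A diagonal subsequence converges locally uniformly to some $\varphi$. It satisfies $|\varphi(1)-2\varphi(0)+\varphi(-1)|=1$, so it is not affine. □

**Lemma 2.3.3.** *Suppose $F\in\mathcal S$ is a $C^1$ diffeomorphism near an open segment of the $s$-axis, and maps that segment onto the graph of $\gamma\in C^1(I;\mathbb R^{M-1})$. Then $S_\varphi\in\mathcal S$ for every blow-up $\varphi$ of $\gamma$.*

*Proof.* Near the segment, $\widetilde F=S_{-\gamma}\circ F$ is a $C^1$ diffeomorphism, and it maps the segment into the axis. With the notation of (2.3.1), define $s_k$ by $\widetilde F(s_k,0)=(t_k,0)$. These points converge to some $s_*$ in the segment, and

$$D\widetilde F(s_*,0)=\begin{pmatrix}a&b\\0&Q\end{pmatrix},$$

with $a\ne0$ and $Q$ invertible. Pass to a subsequence on which $\delta_k/r_k\to\theta$, and put

$$X_k(s,y)=(s_k+r_ks,\delta_ky),\qquad Y_k(s,y)=(t_k+r_ks,\delta_ky).$$

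By continuity of $D\widetilde F$, the first component of $\widetilde F(X_k(s,y))$ is $t_k+r_kas+\delta_kby+o(r_k)$. The second component vanishes when $y=0$, so it equals $\delta_kQy+o(\delta_k)$. Both estimates are uniform on compact sets. Thus $Y_k^{-1}\widetilde FX_k$ converges locally uniformly to the invertible linear map

$$\Lambda(s,y)=(as+\theta by,Qy).$$

On each compact set, for large $k$,

$$S_{-\lambda_k/\delta_k}\circ Y_k^{-1}\circ F\circ X_k=S_{\varphi_k}\circ Y_k^{-1}\circ\widetilde F\circ X_k.$$

The left side belongs to $\mathcal S$, and the right side converges to $S_\varphi\circ\Lambda$. Composing with $\Lambda^{-1}$ finishes the proof. □

**Theorem 2.3.4.** *Let $g$ be continuous and not affine. For every splitting $V=X\oplus Y$ and every continuous $\varphi:X\to Y$, the shear $(x,y)\mapsto(x,y+\varphi(x))$ belongs to $\mathcal S$.*

*Proof.* Let $e_1$ be the first unit vector of $\mathbb R^{M-1}$, and put

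$$\mathcal W=\{\psi\in C(\mathbb R):S_{\psi e_1}\in\mathcal S\}.$$

Composition and affine conjugation show that $\mathcal W$ is a closed linear space, invariant under affine substitutions in $s$. It contains the affine functions.

*Basis step.* The bent segment of Lemma 2.2.3 is mapped to a regular $C^1$ arc. By connectedness, this arc has a point with no straight neighbourhood. After affine changes in the domain and range, a piece of the $s$-axis is therefore mapped onto the graph of a non-affine $C^1$ function.

Lemmas 2.3.2 and 2.3.3 give $S_\varphi\in\mathcal S$ with a non-affine component, which we may take to be $\varphi_1$. Compose $S_\varphi$ with its conjugate under the reflection in $y_2,\dots,y_{M-1}$. This gives $2\varphi_1\in\mathcal W$.

As in (Leshno et al., 1993), mollifications of $\varphi_1$ belong to $\mathcal W$, since they are limits of linear combinations of translates. One of them, say $\psi$, has $\psi''(t)\ne0$ at some point $t$. Since

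$$\frac{\psi(t+rs)-\psi(t)-rs\psi'(t)}{r^2}\longrightarrow\tfrac12\psi''(t)s^2$$

locally uniformly as $r\to0$, we have $s^2\in\mathcal W$.

*Inductive step.* Suppose that $k\ge3$ and that $\mathcal W$ contains the polynomials of degree less than $k$. Let $q$ be the Taylor polynomial of $\sqrt s$ at $1$, of degree $k-1$. Apply $S_{s^2e_1}$, exchange $s$ and $y_1$, and apply $S_{-qe_1}$. The result is a diffeomorphism in $\mathcal S$ that maps the positive $s$-axis onto the graph of

$$\gamma(s)=(\sqrt s-q(s))\,e_1.$$

Now $r^{-k}\gamma(1+rs)\to\binom{1/2}{k}s^ke_1$, and the coefficient is nonzero. By Lemma 2.3.3, $s^k\in\mathcal W$.

*Conclusion.* By linear conjugation, $\mathcal S$ contains every map $x\mapsto x+\ell(x)^kv$ with $\ell$ linear and $\ell(v)=0$. Compose such maps with $v\in Y$ and $\ell|_Y=0$. Powers of linear forms span the polynomials on $X$, so we obtain every polynomial shear. The Weierstrass theorem gives the continuous ones. □

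### 2.4 Universal Approximation of Continuous Operators

We can now prove the main theorem. The coding of cells by one real number in its second part follows the idea of Park et al. (2021).

**Theorem 2.4.1.** *Let $g$ be continuous and not affine, and let $n\ge1$. Let $E\subset C(R)$ be compact and $T:E\to C(R)$ continuous.*

*(i) Networks of degree $n$ with one more hidden coordinate reach the uniform resolution error:*

$$\inf_{\mathcal F\in\mathfrak F_{n,d+1}}\ \sup_{\xi\in E}\|T\xi-\mathcal F\xi\|_\infty=\rho_n(T).\tag{2.4.1}$$

*More generally, the infimum over $\mathfrak F_{m,D}$ is at most $\rho_n(T)$ whenever $m\ge n$ and $(m+1)^D\ge2(n+1)^d$.*

*(ii) For every Borel probability measure $\mu$ on $E$ and $1\le p<\infty$, no further coordinate is needed:*

$$\inf_{\mathcal F\in\mathfrak F_{n,d}}\left(\int_E\|T\xi-\mathcal F\xi\|_\infty^p\,d\mu\right)^{1/p}=\rho_{n,p}(T).\tag{2.4.2}$$

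*Proof.* The lower bounds were noted in Section 1.2.

(i) Fix $\epsilon>0$, and choose a map $\varphi_0$ whose error in Definition 1.2.1 is less than $\rho_n(T)+\epsilon$. For $x\in\Pi_nE$, the set

$$\{\xi\in E:\|T\xi-\varphi_0(x)\|_\infty\ge\rho_n(T)+\epsilon\}$$

is compact, and its image under $\Pi_n$ misses an open neighbourhood $U_x$ of $x$. Cover $\Pi_nE$ by finitely many $U_{x_a}$. Choose continuous functions $\theta_a\ge0$, supported in these sets, with sum one on $\Pi_nE$. By convexity of the norm, the continuous map $\varphi=\sum_a\theta_a\varphi_0(x_a)$ has error at most $\rho_n(T)+\epsilon$.

Since $\dim V\ge2\dim P_n(R)$, we can identify $V$ with $P_n(R)\times P_n(R)\times V'$. By Theorem 2.3.4, the map

$$\Phi(x,y,z)=(x,y+\varphi(x),z)$$

belongs to $\mathcal S$. Take $Ax=(x,0,0)$ and $B(x,y,z)=y$. Then (2.1.2) equals $\varphi\circ\Pi_n$, which proves the general assertion. Equality (2.4.1) follows because $(n+1)^{d+1}\ge2(n+1)^d$.

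(ii) Now $V=P_n(R)$. Let $\nu$ be the image of $\mu$ under $\Pi_n$. Since $T$ is bounded, every Borel map with finite error belongs to $L^p(\nu;V)$. It therefore suffices to approximate each continuous, compactly supported $\varphi:V\to V$ in $L^p(\nu;V)$ by elements of $\mathcal S$. After an affine change of the input, we may assume that $\nu$ is supported in $[0,1]\times\mathbb R^{M-1}$.

Fix $0<\eta<1$. By regularity of the two marginals of $\nu$, there are finitely many disjoint compact sets $I_a\subset[0,1]$, and finitely many disjoint compact sets $Q_1,Q_2,\ldots\subset\mathbb R^{M-1}$, such that

$$\nu\Big(\bigcup_{a,b}I_a\times Q_b\Big)>1-\eta$$

and $\varphi$ oscillates by less than $\eta/2$ on each product. Choose points $z_{ab}=(s_{ab},y_{ab})$, with distinct first coordinates, such that $|\varphi-z_{ab}|<\eta$ on $I_a\times Q_b$.

Let $\psi$ be continuous and equal to $2b$ on $Q_b$. The compact sets $I_a+2b$ are disjoint. Hence there are continuous maps $\chi:\mathbb R\to\mathbb R$ and $\omega:\mathbb R\to\mathbb R^{M-1}$, both bounded by $C=\sup|\varphi|+1$, with

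$$\chi=s_{ab}\ \text{on }I_a+2b,\qquad\omega(s_{ab})=y_{ab}.$$

Writing $u=s+\psi(y)$, consider the composition

$$(s,y)\mapsto(u,y)\mapsto(u,0)\mapsto(u,\chi(u)e_1)\mapsto(\chi(u),0)\mapsto\big(\chi(u),\omega(\chi(u))\big).$$

Each arrow is a shear or a linear map, so the composition belongs to $\mathcal S$. It equals $z_{ab}$ on $I_a\times Q_b$ and is bounded by $2C$ everywhere. Its $L^p(\nu;V)$ distance from $\varphi$ is at most $(\eta^p+(3C)^p\eta)^{1/p}$, which tends to zero with $\eta$. □

In particular, the least degree $n\ge1$ at which some network has uniform error below $\epsilon$ is exactly the least $n\ge1$ with $\rho_n(T)<\epsilon$. This degree is the same for all non-affine continuous activations.

## 3 Biases, Rates and an Obstruction

We now restrict the biases to constants, estimate the resolution error, and show that the uniform statement needs its larger hidden space.

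### 3.1 Constant Biases

**Theorem 3.1.1.** *Suppose, in addition, that $g$ is differentiable at a point $u$ with $g(u)g'(u)\ne0$. Then Theorem 2.4.1 holds with every bias $\beta^{(l)}$ a constant. If $g$ also has a zero $z$ at which it has a nonzero derivative, all the biases may be taken equal to $u$.*

*Proof.* Both parts of Theorem 2.4.1 use maps (2.1.2) with $B$ linear and onto. Absorbing an automorphism of $V$ into $\Phi$, we may assume $B1=1$. Applying $B$ after a layer then preserves its constant bias. It remains to approximate each affine map $y\mapsto Ay+b$ into $V$, with $A$ linear, by layers with constant biases.

Let $z$ be a point with $g'(z)\ne0$, and let $\kappa\ne0$. For $r>0$, define

$$\begin{aligned}
A_1y&=rAy+u,\\
A_2y&=\kappa y+\frac{r\kappa g'(u)}{g(u)}\langle y,1\rangle(b-u)+z-\kappa g(u),\\
A_3y&=\frac{y-g(z)}{r\kappa g'(u)g'(z)}+u.
\end{aligned}$$

Each is a linear map plus a constant function. Differentiability at $u$ gives $G(u+x)=g(u)+g'(u)x+o(\|x\|)$, and likewise at $z$. Therefore

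$$A_2GA_1y=z+r\kappa g'(u)(Ay+b-u)+o(r),$$

and $A_3GA_2GA_1y\to Ay+b$ locally uniformly as $r\to0$.

For the first assertion, take $z=u$ and $\kappa=1$. For the second, take the given zero $z$ and $\kappa=(z-u)/g(u)$. All three biases then equal $u$. □

The first hypothesis holds for every nonconstant $g$ that is differentiable or locally Lipschitz, since $g^2$ then has a nonzero derivative somewhere. The second holds for $g=\tanh$ and any $u\ne0$. This is the activation of (Guss, 2015), with one bias for all layers as in that paper's Definition 2.1.1.

### 3.2 Degree and Accuracy

For a set $E\subset C(R)$, let $a_n(E)=\sup_{\xi\in E}\operatorname{dist}(\xi,P_n(R))$. Let $\omega_T$ be the modulus of continuity of $T$ on $E$.

We use the known linear operators $J_n:C(R)\to P_n(R)$ that satisfy $J_n=J_n\Pi_n$, fix $P_{\lfloor n/2\rfloor}(R)$, and have norm bounded in terms of $d$ alone. They are tensor products of smoothly truncated Legendre expansions (Petrushev and Xu, 2005).

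**Corollary 3.2.1.** *Under the hypotheses of Theorem 2.4.1, the error (2.4.1) is at most*

$$\omega_T\big(C_d\,a_{\lfloor n/2\rfloor}(E)\big)+a_n(T(E)),\tag{3.2.1}$$

*which tends to zero. If $T$ is Lipschitz and both $E$ and $T(E)$ are bounded in the Hölder space $C^s(R)$, the error is $O(n^{-s})$. This order cannot be improved in general, and it is also attained by $\mathfrak F_{n,d}$.*

*Proof.* For $\xi\in E$, we have $\|\xi-J_n\xi\|_\infty\le(1+\|J_n\|)\,a_{\lfloor n/2\rfloor}(E)$. Two inputs with the same projection have the same image under $J_n$, so they differ by at most twice this amount.

For each $x\in\Pi_nE$, choose $\xi_x\in E$ with projection $x$, and let $\varphi(x)$ be a best approximation to $T\xi_x$ from $P_n(R)$. This bounds $\rho_n(T)$ by (3.2.1). The bound tends to zero by compactness and the Weierstrass theorem.

For a ball of $C^s(R)$, the classical estimates of Jackson and Bernstein give $a_n\asymp n^{-s}$. They yield the upper bound, and the identity operator on such a ball yields the lower bound. Finally, Theorem 2.4.1(i) applies with $D=d$ and $m+1=\lceil2^{1/d}(n+1)\rceil$. □

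For a bounded linear operator $K$ on $C(R)$, the map $J_nKJ_n$ is a single polynomial layer without bias, and it converges to $K$ uniformly on compact sets. This standard observation recovers Theorem 2.2.3 of (Guss, 2015). It also avoids the assumption, made in the proof there, that $K$ has an integral kernel. That assumption fails for the identity.

### 3.3 The Cost of Uniform Approximation

Topological obstructions for narrow discrete networks appear in (Johnson, 2019) and (Hwang, 2023). The following result uses the classical Borsuk–Ulam obstruction to lifting a map to an embedding. Recall that every continuous odd map $S^j\to\mathbb R^j$ has a zero.

**Theorem 3.3.1.** *Let $m\ge n\ge1$ and $D\ge d$, with $(m+1)^D<\frac32(n+1)^d$. There are a compact set $E\subset P_n(R)$ and a quadratic operator $T$ with $\rho_n(T)=0$ such that, for every continuous monotone activation,*

$$\inf_{\mathcal F\in\mathfrak F_{m,D}}\ \sup_{\xi\in E}\|T\xi-\mathcal F\xi\|_\infty>0.$$

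*In particular, $d+1$ cannot be replaced by $d$ in (2.4.1).*

*Proof.* Put $N=(n+1)^d$ and $k=(m+1)^D-N$, so that $2k+1\le N$. Let $\mathcal P_j$ denote the univariate polynomials of degree at most $j$, with $\mathcal P_{-1}=\{0\}$. Identify

$$P_n(R)\cong\mathbb R^N\cong\mathcal P_k\times\mathcal P_{k-1}\times\mathbb R^{N-2k-1}.$$

Let $[f]\in\mathbb R^{k+1}$ list the coefficients of $t^k,\dots,t^{2k}$ in $f$. Define $T:\mathbb R^N\to\mathbb R^N$ by

$$T(u,v,w)=\big(v,w,[u(v+t^ku)]\big).$$

For $u\ne0$, the linear map $L_u:\mathcal P_{2k}\to\mathbb R^{k+1}$, $f\mapsto[uf]$, is onto. Indeed, if $t^j$ is the lowest term of $u$, the images of $t^{k-j},\dots,t^{2k-j}$ form an invertible triangular matrix. Its right inverse $L_u^+=L_u^*(L_uL_u^*)^{-1}$ is continuous and odd in $u$.

For $|u|=1$ and $z=(z_1,z_2,z_3)$ in the target space of $T$, write $L_u^+z_3=2c+4t^ka$ with $c\in\mathcal P_{k-1}$ and $a\in\mathcal P_k$. Put

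$$x(u,z)=(a+u,\ c+z_1/2,\ z_2/2).$$

The polynomials $a$ and $c$ are unchanged when $(u,z)$ changes sign, and they are $O(|z|)$. Expanding gives

$$T(x(u,z))-T(x(-u,-z))=z+(0,0,[az_1]).\tag{3.3.1}$$

Choose $\eta>0$ so small that the last term has norm at most $\eta/4$ when $|z|=\eta$. Let $E=\{x(u,z):|u|=1,\ |z|\le\eta\}$. Since $E$ and $T(E)$ lie in $P_n(R)$, we have $\rho_n(T)=0$.

Suppose networks approximate $T$ arbitrarily well on $E$. Changing signs in the weights, we may assume that $g$ is nondecreasing. Then

$$\langle G(f)-G(h),f-h\rangle=\int(g(f)-g(h))(f-h)\ge0,$$

so $G+\delta I$ is injective for every $\delta>0$.

Restrict an approximating network to $P_n(R)$ and follow it by $\Pi_n$. The result consists of an affine map into $V$, a composition of affine maps and copies of $G$, and an affine map out of $V$. By small perturbations, make the first map and all intermediate maps injective, and make the last map onto. Complete the last map to an affine isomorphism $V\to\mathbb R^N\times\mathbb R^k$. We obtain a continuous injection

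$$\Phi=(\Phi_1,\Phi_2):\mathbb R^N\to\mathbb R^N\times\mathbb R^k,\qquad|\Phi_1-T|<\eta/4\ \text{on }E.$$

For $|u|=1$ and $|z|\le\eta$, the map

$$\Psi(u,z)=\Phi(x(u,z))-\Phi(x(-u,-z))$$

is odd. It has no zero, because the first components of the two arguments differ by $2u$. When $|z|=\eta$, (3.3.1) gives $|\Psi_1(u,z)-z|<\eta$. Extend $\Psi$ by

$$\Psi(\theta u,z)=\theta\Psi(u,z)+(1-\theta)(z,0)\qquad(0\le\theta\le1,\ |u|=1,\ |z|=\eta).$$

The extension is continuous, odd and without zeros. Its domain is the boundary of a product of balls in $\mathbb R^{k+1}\times\mathbb R^N$, which radial projection identifies with $S^{N+k}$. Its values lie in $\mathbb R^{N+k}$. This contradicts the Borsuk–Ulam theorem. □

## 4 Conclusion

The accuracy available to a deep functional network of a given degree is determined by the moments it can read and the polynomials it can return. However complicated the operator, its nonlinearity requires no further degree. The exact errors are (2.4.1) and (2.4.2), and they hold for every continuous activation other than an affine one. Integration across a layer supplies the differentiability that the activation may lack.

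### 4.1 Future Work

We have not bounded the depth. The information-theoretic bounds of Lanthaler (2024) indicate that it must be very large for general Lipschitz operators when the coefficients have moderate precision. The trade-off between degree and depth remains to be determined.

If all layers are indexed by the input cube, uniform approximation with a monotone activation requires enlarging the polynomial space by a factor between $3/2$ and $2$. We do not know the exact factor, or whether some non-monotone activation needs no enlargement.
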